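# A Terminating Version of Total Flow Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total Flow Analysis (TFA) bounds delays in FIFO time-sensitive networks. With cyclic dependencies, its known versions approach a common fixpoint from below and in general never reach it. We ask whether some version reaches it in a number of steps that is polynomial in the size of the graph. We consider unicast leaky-bucket flows, rate-latency ports, line shaping and one delay bound per port, and we study NewtonTFA, which is policy iteration applied to TFA. Let paths have at most $h$ nodes and let the load be at most $u<1$. If $u(h-1)<2$, NewtonTFA stops on the exact fixpoint after at most $1+\sum_j\binom{k_j}{2}$ linear solves, where $k_j$ is the number of links that enter node $j$. With equal line rates, the bound is linear in the number of links. The constant 2 is sharp: whenever $u(h-1)>2$, networks with unequal line rates encode every discounted Markov decision process, and NewtonTFA can need superpolynomially many steps.

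**Index Terms.** Network calculus, Total Flow Analysis, cyclic dependencies, line shaping, policy iteration.

## 1 Introduction

Total Flow Analysis computes a delay bound at every output port of a FIFO network. The delay at a port depends on the burstiness of its flows, and this burstiness depends on the delays upstream. When flow paths create cycles, the bounds are therefore defined by a fixpoint equation. Without line shaping the equation is linear. Line shaping, i.e., the fact that a link cannot deliver data faster than its line rate, gives better bounds [2], [3] but makes the equation piecewise linear.

Plassart and Le Boudec [1] proved that the synchronous, asynchronous and cut-based versions of TFA have the same limit. For networks without cycles, they also bounded the number of iterations in terms of the graph. With cycles, their algorithms are infinite loops, and only the limit is proved to be a valid bound. This raises three questions. Is there an equivalent version that stops on the exact fixpoint in spite of cycles? Is its number of steps small, whatever the numerical data? If this depends on the network, where is the boundary?

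We answer these questions for a version that we call NewtonTFA. At every step, each node divides its spare rate among its input links, and the resulting linear system is solved. The method is Howard's policy iteration [4], and its finite termination is classical. Our contributions concern the number of steps.

- Under a spectral condition (H), NewtonTFA stops after at most $1+\sum_j\binom{k_j}{2}$ steps, and every step prints valid bounds. With equal line rates, the bound becomes $1+\sum_j(k_j-1)^+$, and this value is attained. Neither bound depends on how close TFA is to diverging.
- Condition (H) holds whenever TFA converges without line shaping. We show that this is the case for all networks with $u(h-1)<2$, hence at every load below 1 when paths have at most three nodes.
- For all $h$ and $u<1$ with $u(h-1)>2$, computing the exact TFA fixpoint is at least as hard as solving discounted Markov decision processes, and NewtonTFA can need $2^{n^{\Omega(1)}}$ steps on $n$ nodes. These networks have unequal line rates.
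- The argument also gives a linear bound for policy iteration on any system whose transition rows are dominated by one matrix of spectral radius below 1.

Section 2 gives the model and Section 3 reviews earlier algorithms. Section 4 defines NewtonTFA and establishes its correctness (Theorem 1), the step bound (Theorem 2) and the load condition (Theorem 3). Section 5 treats networks above the threshold (Theorem 4). Section 6 gives the general fixpoint result (Theorem 5), and Section 7 a worked example.

## 2 System Model

### 2.1 Network and Flows

We use the model of [1], with unicast flows and a single bound $d_j$ per node, which serves for both delay and delay-jitter.

A node $j$ is a FIFO output port. It offers a rate-latency service curve with rate $R_j$ and latency $T_j\ge0$, and it transmits on a line of rate $c_j\ge R_j$. Every node carries at least one flow.

A flow $f$ follows a loop-free path of at most $h$ nodes and is *fresh* at the first of them. Its source obeys a leaky bucket with rate $r_f>0$ and burstiness $b_f$, which is at least its largest packet size. The *load* of node $j$ is $\sum_{f\ni j}r_f/R_j$. All loads are at most $u<1$.

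### 2.2 Notation List

- $\mathcal I$ is the set of nodes, and $n=|\mathcal I|$.
- $\mathcal L$ is the set of *links*, i.e., of pairs $\ell=(i,j)$ that are consecutive on some path.
- $\mathrm{In}(j)$ is the set of links that enter $j$, and $k_j=|\mathrm{In}(j)|$.
- $\mathrm{Pred}_f(\ell)$ is the set of nodes that $f$ crosses before $\ell$.
- For $\ell=(i,j)$, $r_\ell$ is the total rate of the flows on $\ell$, $\lambda_\ell>0$ is their largest packet size, and $c_\ell=c_i$.
- $w_\ell=c_\ell-r_\ell>0$ is the *headroom* of link $\ell$.
- $s_j=R_j-\sum_{f\ni j}r_f>0$ is the *spare rate* of node $j$.

Vector inequalities, strict or not, hold in every coordinate. We write $\rho(A)$ for the spectral radius. We use the standard fact that a nonnegative matrix has $\rho(A)<1$ if and only if $Ag<g$ for some $g>0$, and that $(I-A)^{-1}\ge0$ in this case.

## 3 State-of-the-Art Algorithms

### 3.1 TFA and Its Equivalent Versions

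Given delay bounds $d\ge0$, the burstiness of the traffic on link $\ell$ is bounded by

$$B_\ell(d)=\frac{r_\ell\lambda_\ell}{c_\ell}+\sum_{f\text{ on }\ell}\Big(b_f+r_f\sum_{i\in\mathrm{Pred}_f(\ell)}d_i\Big).$$

The first term accounts for the packetizer [3]. With line shaping, the arrival curve at node $j$ and the resulting delay bound are

$$\alpha_j(t)=\sum_{f\text{ fresh at }j}(b_f+r_ft)+\sum_{\ell\in\mathrm{In}(j)}\min\{\lambda_\ell+c_\ell t,\;B_\ell(d)+r_\ell t\},$$

$$\Phi_j(d)=T_j+\sup_{t\ge0}\big(\alpha_j(t)/R_j-t\big).\tag{1}$$

In the notation of [1], $\Phi=\mathcal D\circ\mathcal Y$.

Theorems 1, 3 and 4 of [1] give the following. SyncTFA, AsyncTFA, AltTFA and FPTFA with any cut converge if and only if $\Phi$ has a nonnegative fixpoint. This fixpoint $\bar d$ is then unique and is their common limit, and it bounds the delays of a network that starts empty. In this case we say that *TFA converges*.

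Bouillard [5], [6] casts fixpoint computations for cyclic networks as linear programs. This gives exact answers, but the running-time bounds of general-purpose solvers depend on the numerical data.

### 3.2 Policy Iteration

Policy iteration [4] finds the fixpoint of a minimum of affine functions. It selects the pieces that are minimal at the current point, solves the corresponding linear system, and repeats. It is a form of Newton's method [7], and Costan et al. [8] used it to compute fixpoints in program analysis.

For a Markov decision process with $m$ actions and discount factor $\delta$, the work of Ye [9], Hansen, Miltersen and Zwick [10] and Scherrer [11] gives $O\big(\frac{m}{1-\delta}\log\frac1{1-\delta}\big)$ steps. Akian and Gaubert [12] replace the discount factor by a spectral radius. Without such a parameter, the number of steps can be exponential [13], [14].

These bounds do not answer our question, for two reasons. A node can have exponentially many affine pieces. Also, the spectral radius can be arbitrarily close to 1, even with paths of three nodes.

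The closest results with no such parameter concern two pieces per coordinate. Policy iteration takes linearly many steps on obstacle problems [15], and so does a parametric pivoting method on linear complementarity problems with an H-matrix of positive diagonal [16]. From [9]–[11] we borrow the idea of showing that wrong choices are eliminated for good, and from [12] the rescaling by a positive vector. Those proofs wait for a contraction before they eliminate a choice, whereas ours eliminates one at every step.

## 4 Newton TFA

### 4.1 Definition of NewtonTFA

The two affine functions that bound the traffic of link $\ell$ meet at its *knee*

$$t_\ell(d)=\frac{B_\ell(d)-\lambda_\ell}{w_\ell}\ge0 .$$

The knee is affine and nondecreasing in $d$.

An *allocation* is a vector $\xi\in\mathbb R^{\mathcal L}$ with $0\le\xi_\ell\le w_\ell$ for every link and $\sum_{\ell\in\mathrm{In}(j)}\xi_\ell\le s_j$ for every node. A link is *saturated* if $\xi_\ell=w_\ell$. Each allocation defines an affine map

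$$\Phi^\xi_j(d)=\tau_j+\frac1{R_j}\sum_{\ell\in\mathrm{In}(j)}(w_\ell-\xi_\ell)\,t_\ell(d),\tag{2}$$

where

$$\tau_j=T_j+\frac1{R_j}\Big(\sum_{f\text{ fresh at }j}b_f+\sum_{\ell\in\mathrm{In}(j)}\lambda_\ell\Big)>0.$$

We write $\Phi^\xi(d)=a^\xi+A^\xi d$. Here $a^\xi>0$, and $A^\xi\ge0$ is nonincreasing in $\xi$. The allocation $\xi=0$ gives TFA without line shaping. An allocation is *admissible* if $\rho(A^\xi)<1$.

An allocation is *greedy for $d$* if it is obtained as follows. Each node sorts its input links by nonincreasing $t_\ell(d)$, with ties broken arbitrarily. It then gives each link in turn as much of the remaining spare rate as the headroom allows.

**Lemma 1.** *For $d\ge0$ and every allocation $\xi$, $\Phi(d)\le\Phi^\xi(d)$. Equality holds if $\xi$ is greedy for $d$.*

*Proof.* The minimum in $\alpha_j$ equals $\lambda_\ell+r_\ell t+w_\ell t_\ell-w_\ell(t_\ell-t)^+$. With sums over $\mathrm{In}(j)$, (1) becomes

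$$\Phi_j(d)=\tau_j+\frac1{R_j}\Big(\sum_\ell w_\ell t_\ell-\inf_{t\ge0}\psi(t)\Big),\qquad \psi(t)=s_jt+\sum_\ell w_\ell(t_\ell-t)^+ .$$

Since $t_\ell\le t+(t_\ell-t)^+$, every allocation satisfies $\sum_\ell\xi_\ell t_\ell\le\psi(t)$ for all $t\ge0$. This proves the inequality.

Let $\xi$ be greedy. If all input links are saturated, then $\sum_\ell\xi_\ell t_\ell=\psi(0)$. Otherwise, let $t$ be the knee of the first unsaturated link. The spare rate is exhausted. Earlier links are saturated and have knees at least $t$, while later links receive nothing and have knees at most $t$. Hence $\sum_\ell\xi_\ell t_\ell=\psi(t)$. ∎

**Algorithm 1: Newton TFA (NewtonTFA)**

1. $d\leftarrow0$
2. **repeat**
3. &emsp; $\xi\leftarrow$ a greedy allocation for $d$
4. &emsp; $d\leftarrow(I-A^\xi)^{-1}a^\xi$
5. &emsp; print $d$
6. **until** $\Phi(d)=d$

We denote by $\xi^k$ and $d^k$ the values computed at step $k\ge1$. Theorems 1 and 2 also hold if line 1 uses any other starting point $d^0\ge0$.

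### 4.2 Correctness of NewtonTFA

The next theorem is the classical argument for policy iteration, written for TFA.

**Theorem 1.** *If $\xi^1$ is admissible, then:*

1. *every $\xi^k$ is admissible, and $d^1\ge d^2\ge\cdots$;*
2. *TFA converges, and NewtonTFA stops on $\bar d$ after finitely many steps.*

*Conversely, if TFA converges, some starting point makes $\xi^1$ admissible.*

It follows that, from an admissible start, every printed vector is at least $\bar d$ and is therefore a valid bound.

*Proof.* Let $\xi^k$ be admissible. Then $d^k>0$, and Lemma 1 gives

$$\Phi^{\xi^{k+1}}(d^k)=\Phi(d^k)\le\Phi^{\xi^k}(d^k)=d^k.$$

Since $a^{\xi^{k+1}}>0$, we get $A^{\xi^{k+1}}d^k<d^k$, so $\xi^{k+1}$ is admissible. Moreover,

$$d^k-d^{k+1}=(I-A^{\xi^{k+1}})^{-1}\big(d^k-\Phi(d^k)\big)\ge0,$$

and this vector is nonzero unless $\Phi(d^k)=d^k$. A greedy allocation is determined by an ordering of the links, so there are finitely many. The algorithm thus stops on a fixpoint, which is $\bar d$.

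Conversely, if $\xi$ is greedy for $\bar d$, then $\bar d=a^\xi+A^\xi\bar d>A^\xi\bar d$, so $\xi$ is admissible. ∎

### 4.3 Number of Steps of NewtonTFA

A link $\ell\in\mathrm{In}(j)$ receives the least when it is sorted last. It then receives

$$\xi^{\min}_\ell=\min\Big\{w_\ell,\ \Big(s_j-\sum_{\ell'\in\mathrm{In}(j)\setminus\{\ell\}}w_{\ell'}\Big)^+\Big\}.$$

Every allocation $\xi$ that is greedy for $d$ has the following properties.

- **(G1)** $\xi\ge\xi^{\min}$, and $\sum_{\ell\in\mathrm{In}(j)}\xi_\ell=\min\{s_j,\sum_{\ell\in\mathrm{In}(j)}w_\ell\}$ for every $j$.
- **(G2)** If $\ell$ and $\ell'$ enter the same node, $\xi_\ell>0$ and $\xi_{\ell'}<w_{\ell'}$, then $t_\ell(d)\ge t_{\ell'}(d)$.

We assume:

- **(H)** The allocation $\xi^{\min}$ is admissible.

Since $A^{\xi^{\min}}\le A^0$, (H) holds whenever TFA converges without line shaping. It is a weaker requirement, because $\xi^{\min}$ keeps the full benefit of line shaping at nodes with one input link. On a ring, (H) is equivalent to the convergence of TFA.

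Define $N=\sum_jN_j$, where

$$N_j=\begin{cases}(k_j-1)^+&\text{if }c_\ell\ge R_j\text{ for all }\ell\in\mathrm{In}(j),\\[2pt] \binom{k_j}{2}&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Under (H), TFA converges and NewtonTFA stops on $\bar d$ after at most $N+1$ steps, however ties are broken.*

If all lines have the same rate, the first case applies at every node. If the graph is also strongly connected, the bound is $|\mathcal L|-n+1$, the number of independent cycles. In the network of [1, Figure 1], two nodes have two input links and the others have one, so three steps suffice under (H).

*Proof.* By (G1) and (H), every greedy allocation is admissible, so Theorem 1 applies. Let $\hat A=A^{\xi^{\min}}$ and fix $g>0$ with $\hat Ag<g$. Put $\gamma_\ell=t_\ell(g)-t_\ell(0)>0$. By (2), every allocation satisfies

$$\big((\hat A-A^\xi)g\big)_j=\frac1{R_j}\sum_{\ell\in\mathrm{In}(j)}(\xi_\ell-\xi_\ell^{\min})\,\gamma_\ell .\tag{3}$$

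Fix an allocation $\bar\xi$ that is greedy for $\bar d$, and let $\bar t_\ell=t_\ell(\bar d)$. Let $\mathcal P$ be the set of ordered pairs $(\ell,\ell')$ of links that enter the same node and satisfy $\bar t_\ell<\bar t_{\ell'}$ and $\bar\xi_{\ell'}>0$.

Node $j$ contributes at most $\binom{k_j}{2}$ pairs. If $c_\ell\ge R_j$ for all its input links, then $w_\ell\ge s_j$ for all of them. In that case at most one has $\bar\xi_\ell>0$, and the node contributes at most $(k_j-1)^+$ pairs. Hence $|\mathcal P|\le N$.

Give each pair of $\mathcal P$ the fixed *score* $(\bar t_{\ell'}-\bar t_\ell)/\gamma_\ell>0$. Call the pair *inverted at step $k$* if $\xi^k_\ell>\bar\xi_\ell$ and $\xi^k_{\ell'}<\bar\xi_{\ell'}$. Let $M_k$ be the largest score of a pair inverted at step $k$, with $M_k=0$ if there is none. Finally, let

$$\varepsilon_k=\max_j\frac{d^k_j-\bar d_j}{g_j}\ge0 .$$

**Part A.** We show that $\varepsilon_k>0$ implies $\varepsilon_k<M_k$.

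Let $j$ attain the maximum in $\varepsilon_k$, write $\xi=\xi^k$, and take sums over $\mathrm{In}(j)$. We first claim that

$$\sum_\ell(\bar\xi_\ell-\xi_\ell)\,\bar t_\ell\le M_k\sum_\ell(\xi_\ell-\bar\xi_\ell)^+\gamma_\ell.\tag{4}$$

By (G1), the excesses $(\xi_\ell-\bar\xi_\ell)^+$ and the deficits $(\bar\xi_\ell-\xi_\ell)^+$ have the same sum. If this sum is zero, (4) is trivial. Otherwise, let $\ell'$ have the largest $\bar t_{\ell'}$ among the links with a deficit. The left side of (4) is at most

$$\sum_\ell(\xi_\ell-\bar\xi_\ell)^+(\bar t_{\ell'}-\bar t_\ell).$$

For every positive term of this sum, $(\ell,\ell')$ is an inverted pair of $\mathcal P$, so $\bar t_{\ell'}-\bar t_\ell\le M_k\gamma_\ell$. This proves (4).

By (2) and Lemma 1, the left side of (4) equals $R_j(\Phi^\xi_j(\bar d)-\bar d_j)$. By (G1), $(\xi_\ell-\bar\xi_\ell)^+\le\xi_\ell-\xi^{\min}_\ell$. With (3), this gives

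$$\Phi_j^\xi(\bar d)-\bar d_j\le M_k\big((\hat A-A^\xi)g\big)_j .$$

Since $d^k=\Phi^\xi(d^k)$, we obtain

$$\varepsilon_kg_j=\big(A^\xi(d^k-\bar d)\big)_j+\Phi^\xi_j(\bar d)-\bar d_j\le\varepsilon_k(A^\xi g)_j+M_k\big((\hat A-A^\xi)g\big)_j .$$

If $M_k\le\varepsilon_k$, the right side is at most $\varepsilon_k(\hat Ag)_j<\varepsilon_kg_j$, which is a contradiction.

**Part B.** We show that $M_{k+1}\le\varepsilon_k$.

Let $(\ell,\ell')$ be inverted at step $k+1$. Then $\xi^{k+1}_\ell>0$ and $\xi^{k+1}_{\ell'}<w_{\ell'}$. Using (G2) and $\bar d\le d^k\le\bar d+\varepsilon_kg$, we get

$$\bar t_{\ell'}\le t_{\ell'}(d^k)\le t_\ell(d^k)\le\bar t_\ell+\varepsilon_k\gamma_\ell .$$

Thus the score of the pair is at most $\varepsilon_k$.

**Part C.** If $d^k\ne\bar d$, then $\varepsilon_1,\dots,\varepsilon_k$ are all positive. Parts A and B give

$$M_1>\varepsilon_1\ge M_2>\varepsilon_2\ge\cdots\ge M_k>\varepsilon_k>0 .$$

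So $M_1,\dots,M_k$ are $k$ distinct scores, and $k\le|\mathcal P|\le N$. ∎

**Remark 1.** The bound is attained with equal line rates. Take nodes $0,\dots,m$ and $1',\dots,m'$, with $R=c=1$ and unit packets. For $1\le j\le m$, put a flow of burstiness 2 on $\ell_j=(j-1,j)$ and a flow of burstiness 1 on $\ell'_j=(j',j)$, both of rate $1/4$. Then $N=m$. Starting from zero latencies, increase $T_{1'},\dots,T_{m'}$ in turn until $\bar t_{\ell_j'}-\bar t_{\ell_j}=13^{-j}$.

At step 1, node 1 gives its spare rate to $\ell_1$. If node $j$ gives its spare rate to $\ell_j$ at step $j$, then $d^j_j-\bar d_j\ge13^{-j}/4$. This raises the knee of $\ell_{j+1}$ by at least $13^{-j}/12>13^{-j-1}$, while the knee of $\ell'_{j+1}$ is exact. So node $j+1$ chooses $\ell_{j+1}$ at step $j+1$. By induction, $d^m\ne\bar d$.

### 4.4 A Condition on Load and Path Length

**Theorem 3.** *We have $\rho(A^0)\le u(h-1)/2$. Hence (H) holds if $u(h-1)<2$.*

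*Proof.* The entry $R_jA^0_{ji}$ is the total rate of the flows that cross $i$ before $j$. By the Perron–Frobenius theorem, there is a nonzero $x\ge0$ with $A^0x=\rho(A^0)x$. Using $x_ix_j\le(x_i^2+x_j^2)/2$, we get

$$\rho(A^0)\sum_jR_jx_j^2=\sum_fr_f\sum_{i\text{ before }j\text{ on }f}x_ix_j\le\frac{h-1}2\sum_fr_f\sum_{j\text{ on }f}x_j^2\le\frac{u(h-1)}2\sum_jR_jx_j^2 .\qquad∎$$

The classical condition of Charny and Le Boudec [17] is $u(h-1)<1$. It gives a delay bound that is independent of the topology, which Theorem 3 does not.

**Corollary 1.** *On networks that satisfy (H), in particular on all networks with $u(h-1)<2$, the exact TFA fixpoint is computable in strongly polynomial time.*

*Proof.* There are at most $N+1$ steps. Each one sorts the links and solves an $n\times n$ linear system. That system depends only on the input data and on an ordering of the links, so the size of the numbers does not grow from step to step. ∎

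## 5 Networks Above the Threshold

We now show that the constant 2 cannot be increased.

A *discounted Markov decision process* (MDP) has a finite set $S$ of states and a discount factor $\delta\in(0,1)$. Each state $v$ has its own set $\mathcal A_v$ of $m_v$ actions, and $m=\sum_vm_v$. An action $a$ has a cost $q_a$ and a row $P_a$ of transition probabilities.

A policy $\pi$ selects one action per state. Its value is the solution $x^\pi$ of $x_v=q_{\pi(v)}+\delta P_{\pi(v)}x$. A policy $\pi'$ is a *successor* of $\pi$ if every $\pi'(v)$ minimizes $q_a+\delta P_ax^\pi$ over $\mathcal A_v$. Policy iteration moves from a policy to a successor. The optimal policies are those that are their own successors, and their common value is $x^*$.

We may assume $q_a>0$ and $m_v\ge2$. Indeed, the runs of policy iteration do not change if we add a constant to all costs or add a costlier copy of an action.

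**Theorem 4.** *Fix an integer $h$ and a rational $u<1$ with $u(h-1)>2$. From such an MDP and a policy $\pi^1$, one can construct in strongly polynomial time a number $K>0$ and a network with $|S|+2hm$ nodes, paths of at most $h$ nodes and load at most $u$, such that:*

1. *every state $v$ is a node, TFA converges, and $\bar d_v=Kx^*_v$;*
2. *the runs of NewtonTFA from $0$ correspond, step for step, to the runs $\pi^1,\pi^2,\dots$ of policy iteration, with $d^k_v=Kx_v^{\pi^k}$.*

Each state is represented by a node at which line shaping computes a minimum. Each action is represented by a ring that is almost divergent and acts as an amplifier.

*Proof.* **Part A: the network.** Let $u_0=2/(h-1)$. The hypotheses force $h\ge4$, so $u_0\le2/3$. Set

$$r=\frac{u-u_0}{6},\qquad\beta=1-\frac{r^2}{hm^2},\qquad\mu=\frac{2\beta}{h(h-1)} .$$

Let $W$ be the matrix indexed by $\mathbb Z_h$ with zero diagonal and $W_{i,i-p}=(h-p)\mu$ for $1\le p<h$. Its rows and columns sum to $\beta$.

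Let $y=(I-W)^{-1}e_0$, where $e_0$ is the unit vector of index 0, and let $G=y_0$. The entries of $y$ sum to $1/(1-\beta)$. For $i\ne0$ we have $y_i\le\beta\max y$, so the maximum is $y_0$. Therefore

$$G\ge\frac1{h(1-\beta)}=\frac{m^2}{r^2}.\tag{5}$$

All packets have size 1. Unless stated otherwise, burstinesses are 1 and latencies are 0. The network has the following elements.

- *State nodes.* Each state $v$ is a node with $R_v=c_v=m_v-1+2r$.
- *Rings.* Each action $a$ has nodes $a_0,\dots,a_{h-1}$ with $R=c=1$. From each of them, a flow of rate $\mu$ visits all $h$ nodes in cyclic order. The latency $T_{a_0}$ is fixed in Part C.
- *Output flows.* For $a\in\mathcal A_v$, a flow of rate $r$ follows $(a_0,v)$. Its burstiness is 1 if $a=\pi^1(v)$ and 2 otherwise.
- *Input flows.* For $a\in\mathcal A_v$ and $P_{av'}>0$, a flow of rate $r_{av'}=\delta P_{av'}R_v/(rG)$ follows $(v',a_0)$. By (5) and $R_v<m$, all input flows together have rate less than $r$.
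- *Fillers.* At each state node, a one-node flow brings the total rate of the fresh flows to $r$.
- *Guards.* Each ring node $j$ has a guard node $j'$. A flow of rate $r$ follows $(j',j)$, with a burstiness $b^\star$ that is fixed in Part D. We set $R_{j'}=c_{j'}=s_j+r$, where the spare rate $s_j$ accounts for this flow.

**Part B: loads and headrooms.** A ring node has load at most $h\mu+3r<(u+u_0)/2$. This is less than $u$ and less than $5/6$, so $s_j>1/6$. A guard node has load $r/(s_j+r)<6r<u$. A state node has load $(m_v+1)r/R_v\le3r<u$.

The guard link $(j',j)$ has headroom exactly $s_j$. A state node $v$ has $m_v$ input links, each of headroom $1-r$, and its spare rate is

$$s_v=R_v-(m_v+1)r=(m_v-1)(1-r).$$

A greedy allocation therefore saturates all input links of $v$ but one. The remaining link has the smallest knee and receives nothing.

**Part C: the allocation of a policy.** For a policy $\pi$, define $\xi^\pi$ as follows. Each ring node gives all its spare rate to its guard link. Each state node $v$ saturates all its input links except the one from the ring of $\pi(v)$.

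We solve $d=\Phi^{\xi^\pi}(d)$. Guard nodes have constant delays. Guard links are saturated, so their knees do not appear in (2). Exactly $h-p$ ring flows cross $a_{i-p}$ before $a_i$. Hence the vector $z$ of delays on the ring of $a$ satisfies

$$z=z^0+\Big(T_{a_0}+\sum_{v'}r_{av'}d_{v'}\Big)e_0+Wz,\tag{6}$$

where $z^0>0$ does not depend on $\pi$, $b^\star$ or the latencies.

For $a\in\mathcal A_v$, put

$$Q_a=\tau_v+\frac{1-r}{R_v}\,t_{(a_0,v)}(d).\tag{7}$$

By (2), the equation of node $v$ is $d_v=Q_{\pi(v)}$. The quantity $Q_a$ is a positive constant plus $r\,d_{a_0}/R_v$. Solving (6) for $d_{a_0}$ and substituting $r_{av'}$ gives

$$Q_a=\kappa_a+\frac{rG}{R_v}T_{a_0}+\delta\sum_{v'}P_{av'}d_{v'},$$

where $\kappa_a>0$ again does not depend on $\pi$, $b^\star$ or the latencies. Choose

$$K=\max_a\frac{\kappa_a}{q_a},\qquad T_{a_0}=\frac{R_v\,(Kq_a-\kappa_a)}{rG}\ge0 .$$

Then

$$Q_a=Kq_a+\delta\sum_{v'}P_{av'}d_{v'}.\tag{8}$$

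The system therefore has a positive solution $d^\pi$, with $d_v^\pi=Kx_v^\pi$. Since $A^{\xi^\pi}d^\pi<d^\pi$, the allocation $\xi^\pi$ is admissible.

**Part D: greedy allocations.** Every policy satisfies $x_v^\pi\le\max_aq_a/(1-\delta)$. Substituting this bound in (6) gives a number $t^\star$, independent of $\pi$ and $b^\star$, that bounds the knee of every non-guard link at $d^\pi$. By monotonicity, it also bounds these knees at $0$.

Take $b^\star=t^\star+2$. Every guard link then has a knee of at least $(b^\star-1)/s_j>t^\star$. Thus, at $0$ and at every $d^\pi$, a greedy allocation gives all the spare rate of each ring node to its guard link.

At $d=0$, the smallest knee at node $v$ is that of $\pi^1(v)$, by the choice of the output burstinesses. Hence $\xi^1=\xi^{\pi^1}$.

At $d=d^\pi$, equations (7) and (8) show that the smallest knees at $v$ are those of the actions that minimize $q_a+\delta P_ax^\pi$. So the greedy allocations for $d^\pi$ are exactly the $\xi^{\pi'}$ with $\pi'$ a successor of $\pi$.

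If $\pi$ is optimal, then $\xi^\pi$ is greedy for $d^\pi$, so $d^\pi$ is a fixpoint of $\Phi$ by Lemma 1. This proves item 1. It also shows that $d^\pi=\bar d$ exactly when $\pi$ is optimal, which completes item 2.

All parameters are obtained with polynomially many arithmetic operations and comparisons, on numbers of polynomial size. ∎

Hollanders, Delvenne and Jungers [14], building on Fearnley [13], gave an infinite family of discounted MDPs with $\nu$ states and polynomially many actions on which policy iteration, from a specified policy, takes $2^{\Omega(\nu)}$ steps. With Theorem 4, this gives the following.

**Corollary 2.** *Fix $h$ and $u<1$ with $u(h-1)>2$. Consider the networks with paths of at most $h$ nodes, load at most $u$ and arbitrary line rates on which TFA converges.*

1. *On an infinite family of them, NewtonTFA has runs of $2^{n^{\Omega(1)}}$ steps.*
2. *Any strongly polynomial algorithm for their exact TFA fixpoint would solve discounted MDPs in strongly polynomial time, with the discount factor as part of the input.*

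Item 1 concerns NewtonTFA only. For other algorithms, item 2 is a reduction and gives no unconditional lower bound.

## 6 Fixpoints of Dominated Concave Functions

The fixpoint theorems of [1] use isotonicity and concavity. Theorem 2 uses one more property: the affine pieces are all dominated by a single matrix of spectral radius below 1. We state the resulting principle for arbitrary systems. It counts pieces, whereas Theorem 2 counts pairs of links, which can be exponentially fewer.

**Theorem 5.** *For $1\le j\le n$, let $F_j(x)=\min_{a\in\mathcal A_j}(q_a+A_ax)$, where the $\mathcal A_j$ are disjoint nonempty finite sets of total size $m$. Assume that there is a matrix $\hat A$ with $\rho(\hat A)<1$ whose rows satisfy $0\le A_a\le\hat A_j$ for all $a\in\mathcal A_j$. Then policy iteration, from any policy, reaches the fixpoint of $F$ after at most $m-n+1$ linear solves.*

*Proof.* Take $g>0$ with $\hat Ag<g$. In the maximum norm weighted by $g$, $F$ is a contraction, so it has a unique fixpoint $\bar x$. Give $a\in\mathcal A_j$ the score

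$$\sigma_a=\frac{q_a+A_a\bar x-\bar x_j}{g_j-A_ag}\ge0 .$$

Each $\mathcal A_j$ contains an action of score zero, so at most $m-n$ scores are positive.

Let $x^k$ be the value of the $k$-th policy, and let $M_k$ be the largest score of its actions. Put $e=x^k-\bar x$ and $\varepsilon_k=\max_je_j/g_j$. If this policy uses $a$ at $j$, then

$$e_j=A_ae+\sigma_a(g_j-A_ag).$$

Hence $e\ge0$. At an index that attains $\varepsilon_k$, the same equation gives $\varepsilon_k\le M_k$.

If the next policy uses $a$ at $j$, then $q_a+A_ax^k=F_j(x^k)\le\bar x_j+\hat A_je$. Therefore

$$\sigma_a(g_j-A_ag)\le(\hat A_j-A_a)e\le\varepsilon_k(\hat A_jg-A_ag).$$

So $M_{k+1}<\varepsilon_k$ if $\varepsilon_k>0$, and $M_{k+1}=0$ otherwise. If $x^k\ne\bar x$, then $M_1>\dots>M_k>0$, which forces $k\le m-n$. ∎

**Remark 2.** For no $\eta>0$ can the hypothesis be relaxed to $\rho(\hat A)\le1+\eta$, even if every policy has spectral radius below 1. Apply Theorem 4 with $2<u(h-1)\le2+2\eta$, and keep only the pieces used by the allocations $\xi^\pi$. They are dominated by $A^0$, and $\rho(A^0)\le1+\eta$ by Theorem 3. Yet the number of steps can be superpolynomial.

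## 7 Numerical Illustration

Take five nodes indexed by $\mathbb Z_5$, with $R=c=1$, $T=0$ and unit packets. Two flows start at each node $i$:

- one follows $(i,i+1,i+2)$, with rate $0.25$ and burstiness $1$;
- one follows $(i,i+2,i+4)$, with rate $0.08$ and burstiness $21$.

Here $h=3$ and $u=0.99$, so Theorems 2 and 3 guarantee at most six steps.

By symmetry, all nodes have the same bound $d$. The two knees at a node are $3+\frac32d$ and $49+\frac27d$, and

$$\Phi(d)=66.66+0.99\,d-0.01\max\Big\{3+\tfrac32d,\ 49+\tfrac27d\Big\}.$$

| Computation | Link that receives the spare rate | Bound |
|---|---|---|
| TFA without line shaping | none | $6666$ |
| NewtonTFA, step 1 | $(i-2,i)$ | $46319/9\approx5146.6$ |
| NewtonTFA, step 2 | $(i-1,i)$ | $2665.2=\bar d$ |

In comparison, $\bar d-\Phi^k(0)=2599.03\times0.975^{k-1}$ for $k\ge1$. The $k$-th iterate of AltTFA is at most $\Phi^k(0)$. It therefore needs at least 312 iterations to come within one time unit of $\bar d$, and it never reaches $\bar d$. One of its iterations is, however, cheaper than a linear solve.

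## 8 Conclusion

For unicast leaky-bucket flows and rate-latency ports with line shaping, NewtonTFA computes the common limit of the TFA versions exactly. When $u(h-1)<2$, and more generally under (H), its number of steps is bounded in terms of the in-degrees of the graph, and every step gives valid bounds. When $u(h-1)>2$, TFA can encode every discounted Markov decision process, and no polynomial bound holds for NewtonTFA.

We have not treated the boundary case $u(h-1)=2$. We also leave open whether NewtonTFA can be slow when all lines have the same rate.
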